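# On the Generic Overall Reachability of Temporal Continuous-Time Linear Networks: When Timing Replaces Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal linear network runs through a fixed sequence of subsystems. It is overall reachable if every state can be reached by some choice of the inputs and the subsystem durations. This property is known not to be generic in the edge weights. We ask when it holds for almost all weights even though the generic dimension $r$ of the subspace reachable with fixed durations is smaller than the number $n$ of nodes. We prove that such sparsity patterns exist exactly when $r\ge3$ or $(n,r)=(3,2)$. For contact networks, in which each subsystem is one link or one dedicated input, the effect is impossible on paths and rings. Every other connected graph carries a contact network that reaches all states, for all nonzero weights, by using one actuator three times. If all nodes have self-loops in all subsystems, the effect is again impossible on paths and rings, and $r\le12$ suffices on every other connected graph. For contact networks with $r=n-1$, we give a necessary and sufficient condition in terms of Pfaffian graphs, which can be checked in polynomial time. For contact networks with unrestricted $r$, verification is $\Pi_2^p$-complete.

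## 1. Introduction

In many networks the links are active one after another, and their order affects how well the network can be controlled [2,3,4]. In continuous time there is a second resource besides the inputs, namely the length of time for which each snapshot stays active. With fixed durations, the reachable states form a subspace. If the durations may be adapted to the target, one obtains the union of these subspaces, called the overall reachable set.

When the subsystems may be repeated in any order, the union brings nothing new, because a single switching signal already attains the whole reachable set [6]. Zhang, Xia and Wang [1] showed that a fixed order is different. They proved that the reachable subspace has a generic dimension $r$, in the sense of structured system theory [5]. They also found a two-node network with $r=1$ whose overall reachable set is the whole plane exactly when two weights have opposite signs. Overall reachability is therefore not a generic property. Their structural notion asks for just one overall reachable realization, and they showed that verifying it is at least as hard as verifying structural target controllability.

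One good realization gives no guarantee to a designer who chooses the pattern but not the weights. In the example of [1], positive weights confine the state to two opposite orthants. This suggests that an unfavorable choice of signs might always cancel the benefit of timing. We therefore ask:

*Can timing make up for missing actuation for almost all weights? If so, by how much, and on which networks?*

We call a pattern *generically overall reachable* if almost all of its realizations are overall reachable. Several results concern *contact networks*, whose snapshots are single links or single dedicated inputs (pulses). The example of [1] is of this kind. Our contributions are as follows.

Firstly, for arbitrary patterns, we determine all pairs $(n,r)$ compatible with generic overall reachability. The largest possible $n$ is $1$ for $r=1$ and $3$ for $r=2$, and there is no bound for $r\ge3$ (Corollary 1).

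Secondly, we identify the graphs on which timing helps. On paths and rings, generic overall reachability forces $r=n$, both for contact networks and for networks with self-loops at all nodes in all snapshots (Theorem 1). On every other connected graph, a suitable contact network needs only three pulses at one node (Theorem 3). Twelve pulses suffice in the presence of arbitrary self-loops (Theorem 4).

Thirdly, for contact networks with $r=n-1$, we give an exact polynomial-time criterion, which links the question to Pólya's permanent problem (Theorem 5). Without the restriction on $r$, verification for contact networks is $\Pi_2^p$-complete (Theorem 6).

To our knowledge this question has not been studied, and [1] is the closest work. Structural controllability of driftless bilinear systems [7] allows controls of both signs and no prescribed order, whereas durations are positive and ordered. Invariant orthants are a known obstruction for bilinear systems [8]. Sign controllability [9] and sign herdability of temporal networks [10] concern a single reachable subspace. Our proofs draw on sign-solvability [11], totally positive flows [12,13,14], the idea of Coron's return method [15], Pfaffian bipartite graphs [16,17,18], and a hardness theorem of Szeider [19].

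Section 2 gives the model, and Section 3 collects elementary facts. Section 4 proves the negative results and Section 5 the positive ones. Section 6 treats verification, and Section 7 concludes.

**Notations:** $e_p$ is the $p$th unit vector, and $\mathbb R^S={\rm span}\{e_p:p\in S\}$. For $s\in\{\pm1\}^n$, $O_s=\{x:s_px_p>0\ \forall p\}$ is an open orthant. A matrix is Metzler if its off-diagonal entries are nonnegative; its exponential is then nonnegative. "Almost all" refers to Lebesgue measure.

## 2. Model description and definitions

A temporal network on $n$ nodes is a list of snapshots $(A_i,B_i)$, $i=1,\dots,N$. The $i$th snapshot lasts for a time $h_i>0$, during which
$$\dot x=A_ix+B_iu_i. \tag{1}$$
Each entry of $A_i$ and $B_i$ is either a fixed zero or an independent parameter, called a weight. A vector $\phi\in\mathbb R^d$ of weights gives a realization.

Let $C_i=[B_i,A_iB_i,\dots,A_i^{n-1}B_i]$ and $R_i={\rm Im}\,C_i$. The states reachable from the origin after $i$ snapshots form the subspace
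$$V_i=e^{A_ih_i}V_{i-1}+R_i,\qquad V_0=\{0\}. \tag{2}$$
Put $\Omega_h=V_N$. This is the column space of
$$\mathcal C(h)=[C_N,\ e^{A_Nh_N}C_{N-1},\ \dots,\ e^{A_Nh_N}\cdots e^{A_2h_2}C_1].$$
The overall reachable set is $\Omega=\bigcup_{h>0}\Omega_h$. A realization is *overall reachable* if $\Omega=\mathbb R^n$.

A matrix that is analytic in $(\phi,h)$ has its maximum rank almost everywhere. Hence $V_i$ has a generic dimension $r_i$ [1, Proposition 2]. We write $r=r_N$. The network is *structurally reachable* if $r=n$.

**Definition 1.** A temporal network is *generically overall reachable* if $\Omega=\mathbb R^n$ for almost all $\phi$.

The inputs and durations may depend on $\phi$ and on the target. By Fubini's theorem, structural reachability implies generic overall reachability.

**Definition 2.** A *contact* $p\leftarrow q$, where $p\ne q$, is a snapshot with $A_i=a\,e_pe_q^\intercal$ and $B_i=0$. A *pulse* at $p$ is a snapshot with $A_i=0$ and $B_i=b\,e_p$. A *contact network* is a list of contacts and pulses.

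A contact of duration $h$ replaces $x_p$ by $x_p+ahx_q$. A pulse with $b\ne0$ adds an arbitrary number to $x_p$. In a contact network, $r$ is at most the number of pulses.

**Definition 3.** Let $H$ be a simple undirected graph on the nodes. A network is *on $H$* if $pq$ is an edge of $H$ whenever some $A_i$ has an off-diagonal weight in position $(p,q)$. It has *nodal dynamics* if every diagonal entry of every $A_i$ is a weight.

We shall use time reversal. A state $x$ lies in $\Omega$ if and only if the *reversed list* $(-A_N,-B_N),\dots,(-A_1,-B_1)$ can steer $x$ to $0$.

## 3. Elementary analysis

### 3.1. Excluding a set of positive measure

The first lemma lets us ignore exceptional durations in negative results.

**Lemma 1.** Let $F\subsetneq\mathbb R^n$ be closed, and let $\Phi\subseteq\mathbb R^d$ have positive measure. Suppose $\Omega_h\subseteq F$ for almost all $(\phi,h)$ with $\phi\in\Phi$ and $h>0$. Then the network is not generically overall reachable.

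**Proof:** By Fubini's theorem, for almost every $\phi\in\Phi$ the inclusion holds for a dense set of $h$. For each fixed vector $u$, the map $h\mapsto\mathcal C(h)u$ is continuous, so all its values lie in $F$. Thus $\Omega\subseteq F$ for almost every $\phi\in\Phi$. $\square$

**Lemma 2.** If $s_ps_qA_{pq}\le0$ for all $p\ne q$, then $e^{Ah}$ maps $\mathbb R^n\setminus O_s$ into itself for all $h>0$.

**Proof:** Let $D={\rm diag}(s)$. The matrix $-DAD$ is Metzler, so $De^{-Ah}D$ is nonnegative and invertible. Hence $e^{-Ah}O_s\subseteq O_s$. $\square$

### 3.2. Sign moves in contact networks

Consider a contact $p\leftarrow q$ whose weight has sign $\sigma\ne0$, and suppose $x_q\neq0$. Three moves are available.

- *Keep.* If $x_p\ne0$, a short duration preserves the sign of $x_p$.
- *Copy.* A long duration gives $x_p$ the sign of $\sigma x_q$.
- *Erase.* If $\sigma x_px_q<0$, a suitable duration makes $x_p=0$.

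Which moves are available depends only on signs.

For a rooted spanning tree, the *spreading list* consists of all contacts parent $\leftarrow$ child in order of decreasing depth, followed by all contacts child $\leftarrow$ parent in order of increasing depth.

**Lemma 3.** Assume that all weights are nonzero.

(a) The set $\Omega$ of a contact network depends only on the signs of the weights, and it is invariant under positive diagonal matrices. In particular, a contact network is generically overall reachable if and only if it is overall reachable for all nonzero weights.

(b) A spreading list can take any $x\ne0$ to a vector with no zero entry.

**Proof:** (a) A contact weight enters only through the product $ah$, and the size of a pulse weight is absorbed by the input. If each $x_p$ is multiplied by $\lambda_p>0$ along a trajectory, the result is again a trajectory, with the duration of each contact $p\leftarrow q$ multiplied by $\lambda_p/\lambda_q$. The last claim follows because every orthant of weights has positive measure.

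(b) At a contact $p\leftarrow q$ with $(x_p,x_q)\ne(0,0)$, all durations but at most one result in $x_p\ne0$. With such choices, the first half of the list makes the root nonzero, and the second half makes every node nonzero. $\square$

## 4. When timing cannot replace actuation

### 4.1. Paths and rings

Consider the following condition.

**(C)** For each $i$ there is a node set $S_i$ such that $R_i=\mathbb R^{S_i}$ for almost all $\phi$.

Contact networks satisfy (C). So do networks with nodal dynamics, whatever their input patterns. Indeed, let $S_i$ be the set of nodes reachable from an input in the digraph of snapshot $i$. Then $R_i\subseteq\mathbb R^{S_i}$. The self-loops cover $S_i$ by disjoint cycles, so $R_i$ has generic dimension $|S_i|$ by Hosoe's theorem [20].

A $k$-dimensional subspace is *totally nonnegative* if it has a basis matrix whose $k\times k$ minors $\pi_I$ are all nonnegative. We use the Gantmacher–Krein theorem: for $k\geq1$, every vector in such a subspace has at most $k-1$ sign changes, zeros being ignored [14, Theorem 1.1].

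**Theorem 1.** A network on a path or a ring that satisfies (C) is generically overall reachable if and only if it is structurally reachable.

**Proof:** Only necessity needs proof. The case $r=0$ is trivial, so let $1\le r<n$. Number the nodes along the path or ring.

By (2) and (C), for almost all $\phi$ the space $\Omega_h$ is obtained from $\{0\}$ by a fixed sequence of operations
$$V\mapsto V+\mathbb Re_j\qquad\text{and}\qquad V\mapsto e^{A_ih_i}V,$$
in which each $A_i$ occurs once. Discard the null set of $(\phi,h)$ on which some intermediate space fails to have its generic dimension. An addition that does not raise the generic dimension then has no effect, and we omit it.

We prescribe the signs of the off-diagonal weights inductively. The invariant is that $DV$ is totally nonnegative for a diagonal matrix $D$ with entries $\pm1$. This matrix changes from step to step but does not depend on $(\phi,h)$. We start with $D=I$ and $\pi_\emptyset=1$. Let $\pi$ be the vector of minors of $DV$, and let $k=\dim V$.

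*Addition.* Append $e_j$ to the basis of $DV$. The minors whose index set does not contain $j$ vanish. For $j\notin I$, the minor indexed by $I\cup\{j\}$ is
$$(-1)^{|\{l\in I:\,l>j\}|}\,\pi_I .$$
Reversing the signs of the entries $j+1,\dots,n$ of $D$ therefore restores the invariant.

*Flow.* There is nothing to do if $k=0$. Otherwise put $\tilde A=DA_iD$, and choose the signs of the weights of $A_i$ so that
$$\tilde A_{j,j+1},\ \tilde A_{j+1,j}\ge0,\qquad (-1)^{k-1}\tilde A_{1n},\ (-1)^{k-1}\tilde A_{n1}\ge0.$$
For $n=2$ these conditions agree, since $k=1$. Along the flow of $\tilde A$, the minors obey $\dot\pi=\tilde A^{[k]}\pi$, where $\tilde A^{[k]}$ is the additive compound matrix (cf. [12,13]).

A nonzero off-diagonal entry of $\tilde A^{[k]}$ corresponds to replacing some $q\in I$ by some $p\notin I$. It equals $(-1)^\nu\tilde A_{pq}$, where $\nu$ counts the elements of $I$ strictly between $p$ and $q$. We have $\nu=0$ if $|p-q|=1$, and $\nu=k-1$ if $\{p,q\}=\{1,n\}$. Thus $\tilde A^{[k]}$ is Metzler, and $\pi$ stays nonnegative.

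At the end, $\Omega_h$ lies in the set $F$ of vectors $x$ for which $Dx$ has at most $r-1$ sign changes. This set is closed, and it is proper because $r<n$. The sign conditions define a set of weights of positive measure, so Lemma 1 applies. $\square$

### 4.2. Small generic dimension

The next result makes no assumption on the pattern.

**Theorem 2.** If a network with $r<n$ is generically overall reachable, then $r\ge3$ or $(n,r)=(3,2)$.

**Proof:** Clearly $r\neq0$. Suppose that $r=1<n$, or that $r=2$ and $n\ge4$. Call $i$ a *jump* if $r_i>r_{i-1}$. If $i$ is not a jump, then $V_i=e^{A_ih_i}V_{i-1}$ almost everywhere. Let $k$ be the last jump.

It suffices to find an orthant $O_s$, and a positive-measure set of weights of the first $k$ snapshots, on which $V_k\cap O_s=\emptyset$ almost everywhere. We can then sign the later weights as in Lemma 2 and apply Lemma 1 with $F=\mathbb R^n\setminus O_s$.

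*Case 1: $R_k$ has generic dimension $r$.* This always holds when $r=1$. Almost everywhere, $V_k=R_k$, which is a proper subspace independent of $h$. If $y\ne0$ is orthogonal to $R_k$ and $s_py_p\ge0$ for all $p$, then $R_k$ misses $O_s$. The finitely many semialgebraic sets $\{\phi:R_k\cap O_s=\emptyset\}$ therefore cover the weight space, and one of them has positive measure.

*Case 2: $r=2$ and $R_k$ has generic dimension $1$.* There is exactly one earlier jump $l$, and $R_l$ has generic dimension $1$. Let $b$ and $b'$ be columns of $B_l$ and $B_k$, respectively, that are not identically zero. Almost everywhere,
$$V_k={\rm span}\{b',w\},\qquad w=e^{A_kh_k}\cdots e^{A_{l+1}h_{l+1}}b.$$
Take all weights of $B_l,A_{l+1},\dots,A_k$ positive, so that $w\ge0$. Sign the weights of $b'$ so that $b'_1,b'_3\ge0\ge b'_2,b'_4$.

Let $z=\lambda b'+\mu w$. If $\mu\ge0$, one of $z_3,z_4$ is nonnegative. If $\mu\le0$, one of $z_1,z_2$ is nonpositive. Hence $V_k$ misses $O_s$ for any $s$ that begins with $(+,+,-,-)$. $\square$

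## 5. Bounded actuation on all other connected graphs

A connected graph $H$ that is neither a path nor a ring has a node $c$ with three neighbors. We label them $1,2,3$ and put $J=\{c,1,2,3\}$. Fix a spanning tree $T$ of $H$ that is rooted at $c$ and contains these three edges.

### 5.1. Three pulses suffice

A *round* consists of the six contacts $c\leftarrow j$ and $j\leftarrow c$, $j=1,2,3$. A *mixer* consists of $15$ rounds. All its weights are independent, so their signs may differ from round to round. Call a subset of $\{\pm1\}^J$ *rich* if it contains two vectors whose restrictions to $\{1,2,3\}$ are neither equal nor opposite.

**Lemma 4.** Fix nonzero weights for a mixer and a rich set of initial sign vectors. There is an $\omega\in\{\pm1\}^J$ such that every vector of $\{\pm1\}^J\setminus\{\omega,-\omega\}$ can be obtained from some initial vector by keep and copy moves.

**Proof:** Because of the keep move, the set of attainable sign vectors never shrinks. It starts with at least $2$ elements and has at most $16$. It is therefore equal to a constant set $\Sigma$ throughout one of the $15$ rounds. The set $\Sigma$ is rich and is closed under each of the six copy moves of that round. It suffices to prove the claim for $\Sigma$.

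Reversing the signs of some of the coordinates $1,2,3$ preserves richness. We may thus assume that the six moves are
$$s_c:=s_j\qquad\text{and}\qquad s_j:=\tau_js_c,\qquad j=1,2,3,$$
with $\tau_j=\pm1$.

Suppose some $\tau_j=-1$. The two moves for this $j$ take $(s_c,s_j)$ around the cycle
$$(+,+)\to(+,-)\to(-,-)\to(-,+)\to(+,+).$$
So $s_c$ can be given either sign, and the other two neighbors can be set at will. Afterwards $(s_c,s_j)$ can be given any value. Hence $\Sigma=\{\pm1\}^J$.

Suppose all $\tau_j=1$. By richness, $\Sigma$ contains a vector for which $(s_1,s_2,s_3)$ is not constant. From any such vector we can give $s_c$ either sign, and hence flip any one of $s_1,s_2,s_3$. The six nonconstant triples are connected by single flips, so $\Sigma$ contains all twelve vectors with a nonconstant triple. Flipping the minority entry gives the two constant vectors as well. Only one pair of opposite vectors remains. $\square$

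**Theorem 3.** Let $H$ be a connected graph that is neither a path nor a ring. There is a contact network on $H$ with $O(n^2)$ snapshots and three pulses, all at the same node, that is overall reachable for all nonzero weights. It remains overall reachable if finitely many snapshots with arbitrary real matrices are inserted at arbitrary positions.

**Proof:** We describe the reversed list and show that it steers every $x\ne0$ to $0$. It has four stages.

1. The spreading list of $T$.
2. A pulse at node $1$.
3. For each $p\notin J$, in order of decreasing depth: a mixer, followed by the contacts child $\leftarrow$ parent along the tree path from $g(p)$ to $p$. Here $g(p)$ is the nearest ancestor of $p$ in $J$.
4. A mixer, $3\leftarrow c$, $2\leftarrow c$, a pulse at $1$, $c\leftarrow1$, and a pulse at $1$.

By Lemma 3(b), Stage 1 makes all coordinates nonzero. Stage 2 can give $x_1$ either sign. This establishes the following invariant:

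> There is a family of partial trajectories whose sign vectors on $J$ form a rich set. Outside $J$ they all have the same signs, and they vanish exactly at the nodes already treated in Stage 3.

Consider the step for $p$. The ancestors of $p$ have not been treated yet. There is one sign of $x_{g(p)}$ for which copying along the path allows the last contact to erase $p$. This sign is the same for the whole family.

By Lemma 4, at least seven of the eight vectors of $\{\pm1\}^J$ with that sign at $g(p)$ are attainable after the mixer. They have at least four different restrictions to $\{1,2,3\}$, so they form a rich set. For each of them, copy along the path and erase $p$. This does not alter the coordinates in $J$, and it produces the same signs outside $J$ in every case. The invariant is preserved.

In Stage 4, erasing nodes $3$ and $2$ requires prescribed values of $s_cs_3$ and $s_cs_2$. Four sign vectors meet these requirements, and the mixer misses at most two. So both nodes can be erased. The next pulse gives $x_1$ the sign needed to erase $c$, and the last pulse sets $x_1=0$. This proves the first assertion.

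For the second, regard the final state as a function of the durations and of the amounts added by the pulses. A node $p\ne1$ occurs in no contact after the one that erases it. The derivative with respect to the duration of that contact is therefore a nonzero multiple of $e_p$. The derivative with respect to the last pulse is $e_1$. Thus the Jacobian has rank $n$ at the trajectory just constructed.

Give all inserted snapshots zero input and a common duration $\varepsilon$. The final state is smooth in all variables, including at $\varepsilon=0$. By the implicit function theorem it can still be made zero for small $\varepsilon>0$, with all durations positive. $\square$

**Remark 1.** By the second assertion, the order of the contacts need not be engineered. Take any infinite sequence of contacts in which both directions of every edge of $H$ recur infinitely often, such as a periodic one. Three pulses can be inserted so that every sufficiently long prefix is generically overall reachable.

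A time-varying input matrix is not essential either. One may add a permanently actuated node $0$ and replace each pulse by $1\leftarrow0$. This raises $n$ and $r$ by one.

**Remark 2.** On a star the construction has $O(n)$ snapshots, which is the optimal order for bounded $r$. Indeed, each point of $\Omega$ is a combination of $r$ columns of $\mathcal C(h)$, and $\mathcal C(h)$ does not depend on $h_1$. So $\Omega$ has measure zero unless $r+N-1\ge n$.

### 5.2. The possible dimensions

The exceptional pair in Theorem 2 does occur.

**Example 1.** Let $n=3$, and let all weights be nonzero. Begin with a pulse at $1$, the contacts $2\leftarrow1$ and $3\leftarrow1$, and a snapshot with $A=0$ and one input column $b$ with three weights. End with five contacts that read, in reversed order,
$$3\leftarrow1,\quad3\leftarrow2,\quad1\leftarrow3,\quad2\leftarrow1,\quad3\leftarrow2.$$

The first three snapshots reach $O\cup(-O)$ for some open orthant $O$. The first four thus reach the cone $Y=(O\cup(-O))+\mathbb Rb$. This cone meets every open orthant $O_s$. To see this, note that one of $\pm O$ agrees with $O_s$ in two coordinates. Take a vector in it that is large in these coordinates and small in the third, and fix the third sign with a multiple of $b$.

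Now run backwards from any $x\ne0$. The first two contacts make $x_3\ne0$. The next three give $x_1,x_2,x_3$ arbitrary sufficiently large magnitudes, with certain signs $s_1,s_2,s_3$. We can therefore arrive at a large multiple of a point of $Y\cap O_s$, and so $x\in\Omega$.

The network is generically overall reachable with $r\le2$, and $r=2$ by Theorem 2. It is on a triangle, so condition (C) cannot be dropped from Theorem 1.

**Corollary 1.** Let $1\le r\le n$. A generically overall reachable network with $n$ nodes and generic dimension $r$ exists if and only if $r=n$, or $r\ge3$, or $(n,r)=(3,2)$.

**Proof:** Necessity is Theorem 2. Pulses at all nodes give $r=n$, and Example 1 gives $(3,2)$. For $n\ge4$, Theorem 3 on a star gives $r\le3$, hence $r=3$ by Theorem 2. Now append pulses at the $n$ nodes, one at a time. Each preserves overall reachability and raises $r$ by at most one, and in the end $r=n$. $\square$

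### 5.3. Nodal dynamics

Self-loops can defeat the copy move, which relies on a long duration. We avoid this by using short durations and large amplitudes. As in the return method [15], we perturb a trajectory that leaves the origin and comes back to it.

**Theorem 4.** Let $H$ be a connected graph that is neither a path nor a ring. There is a contact network on $H$ with $O(n^2)$ snapshots and twelve pulses that is overall reachable for all nonzero weights, even after an arbitrary real diagonal matrix is added to each $A_i$. Hence there is a generically overall reachable network on $H$ with nodal dynamics and $r\le12$. On a star, four pulses suffice.

**Proof:** Let $T'$ be $T$ without the subtrees rooted at $1$ and $2$, and let $m$ be its number of nodes. Put $X=T'\cup\{1,2\}$.

A *pass* consists of $c\leftarrow1$, $c\leftarrow2$, and then all contacts child $\leftarrow$ parent of $T'$ in order of increasing depth. The *sweep* consists of the contacts child $\leftarrow$ parent of $T'$ in order of decreasing depth, followed by $c\leftarrow1$. A *block* consists of pulses at $1$ and $2$, then $2m$ passes, the sweep, and again pulses at $1$ and $2$. We first show that a block steers $0$ to any point of $\mathbb R^X$.

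*Step 1: a returning trajectory without diagonal terms.* Among the last $2m-1$ passes, there are $m$ in which the product of the first two weights has the same sign. Call them good. Choose $x_1=1$ and $x_2=\pm1$ so that, in each good pass, the first two contacts push $x_c$ in opposite directions. A good pass can then give $x_c$ either sign.

The sweep can erase all of $T'$ if the signs on $T'$ form a certain vector $s^*$. This vector is determined from the root downwards by the weights of the sweep.

Use the first pass to make all nodes of $T'$ nonzero. List them as $p_1,\dots,p_m=c$ in order of decreasing depth. In the $k$th good pass, choose the sign at $c$ and copy along the path to $p_k$, so that $p_k$ receives the sign $s^*_{p_k}$. Use the keep move everywhere else. This path avoids $p_1,\dots,p_{k-1}$, so the passes end with the sign vector $s^*$. The sweep then erases $T'$.

Let $h^*$ be the contact durations just chosen. No node occurs in a contact after being erased. As in Theorem 3, the Jacobian of the final state on $T'$ with respect to the contact durations has rank $m$ at $h^*$.

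*Step 2: rescaling.* Put $\ell(1)=\ell(2)=0$ and $\ell(p)=1+{\rm depth}(p)$ for $p\in T'$. Every contact $p\leftarrow q$ in the block has $\ell(p)=\ell(q)+1$. Choose an integer $L>\max\ell$, and substitute
$$t=\varepsilon\theta,\qquad x_p=\varepsilon^{\ell(p)-L}y_p .$$
The equation $\dot x_p=\lambda_px_p+ax_q$ becomes
$$dy_p/d\theta=\varepsilon\lambda_py_p+ay_q .$$
So the contact weights are unchanged, and every diagonal entry is multiplied by $\varepsilon$.

Let the first two pulses set $(y_1,y_2)$ to the values used in Step 1. Let $y(h,\varepsilon)$ be the state after the sweep, with durations measured in the time $\theta$. Reaching a target $\xi$ on $T'$ means that
$$y_p(h,\varepsilon)=\varepsilon^{L-\ell(p)}\xi_p,\qquad p\in T'.$$
These equations are smooth at $\varepsilon=0$ and hold at $(h^*,0)$. By Step 1 and the implicit function theorem, they have a solution $h>0$ for small $\varepsilon>0$.

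Run the last two pulses for unit time. They set $x_1,x_2$ arbitrarily and multiply the other coordinates by fixed positive constants. The block therefore reaches all of $\mathbb R^X$.

*Step 3: concatenation.* Suppose a list reaches all of $\mathbb R^Y$, and append a block for $X$. Given $\xi\in\mathbb R^{X\cup Y}$, choose controls for the block that take $0$ to $\xi|_X$. During the block, the nodes outside $X$ are only multiplied by positive factors, which are now fixed. Let the earlier list reach the vector that equals $\xi$ divided by these factors on $Y\setminus X$, and vanishes elsewhere. The final state is $\xi$.

The three blocks built from the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ cover all nodes. On a star, one block does. A pulse with diagonal $A_i$ still has $\dim R_i\le1$, which gives the bound on $r$. $\square$

## 6. Verifying generic overall reachability of contact networks

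### 6.1. A graph-theoretic criterion for $r=n-1$

Give each node an initial variable, and a new variable at each pulse at that node and at each contact into it. Consider three kinds of equations.

- An *initial* equation $v=0$ for each initial variable.
- A *contact* equation $v'-v-ah\,w=0$ for each contact $p\leftarrow q$. Here $v,v'$ are the old and new variables of $p$, and $w$ is the current variable of $q$.
- A *terminal* equation $v=x_p$ for the last variable of each node $p$.

Write this system as $Mv=\hat x$, where $\hat x$ equals $x$ on the terminal rows and is zero elsewhere. For nonzero weights, $x\in\Omega_h$ if and only if $\hat x\in{\rm Im}\,M$. Let $\mathcal B$ be the bipartite graph of the nonzero entries of $M$. A *signing* assigns a sign to each edge of $\mathcal B$.

**Lemma 5.** (a) A maximum matching of $\mathcal B$ misses exactly $n-r$ rows.

(b) The network is generically overall reachable if and only if the following holds: for every signing and every vector $y$ supported on the terminal rows, some matrix $Z$ with that signing has $y\in{\rm Im}\,Z$.

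**Proof:** The constant entries $\pm1$ of $M$ join successive equations and variables of a single node, so their edges form disjoint paths. Entries on a forest can be given arbitrary nonzero values by scaling rows and columns. Hence every matrix $Z$ with graph $\mathcal B$ has the form $DMD'$, where $D,D'$ are nonsingular and diagonal, and $M$ comes from some nonzero weights and positive durations. If $Z$ already has the signs that $M$ has for given weights, then $D,D'$ can be taken positive, and only the durations need to be changed.

(a) The nonterminal rows are independent, since each introduces a new variable. The terminal rows map their kernel onto $\Omega_h$. So the number of rows exceeds ${\rm rank}\,M$ by $n-\dim\Omega_h$. By the scaling above, the maximum rank of $M$ is the generic rank of the pattern $\mathcal B$. This is the size of a maximum matching [21].

(b) Fix nonzero weights. Suppose $\hat x\in{\rm Im}\,Z$ for some $Z$ with the signs of $M$. By the scaling, a positive diagonal multiple of $x$ lies in $\Omega$, so $x\in\Omega$ by Lemma 3(a). The converse is immediate. Thus overall reachability is equivalent to the stated condition for the signing of $M$.

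Every signing is obtained from the signing of some $M$ by reversing the signs of rows and columns. Such reversals do not affect the condition, because it is required for all $y$. Lemma 3(a) completes the proof. $\square$

Let $P$ be the set of rows missed by some maximum matching, and let $Q$ be the set of their neighbors. We call the subgraph $\mathcal K$ induced by $P\cup Q$ the *deficient core*. By the Dulmage–Mendelsohn decomposition [21, Section 2.2], it can be computed in polynomial time. Moreover, every maximum matching matches $Q$ into $P$, and matches all rows outside $P$ to columns outside $Q$. Consequently $|P|=|Q|+n-r$, and
$$Z=\begin{bmatrix}Z_0&0\\ *&Z_1\end{bmatrix}, \tag{3}$$
where $Z_0$ has graph $\mathcal K$ and $Z_1$ generically has full row rank. If $r=n-1$, then $\mathcal K-\rho$ has a perfect matching for every $\rho\in P$.

A bipartite graph with a perfect matching is *Pfaffian* if it has a signing under which all nonzero terms of the determinant have the same sign.

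**Lemma 6** (Little [16]; Robertson, Seymour and Thomas [17]; McCuaig [18]). A bipartite graph with a perfect matching is non-Pfaffian if and only if it has a subgraph with the following two properties. The subgraph is obtained from $K_{3,3}$ by replacing the edges with internally disjoint paths of odd length, and deleting its vertices leaves a graph with a perfect matching. Whether a bipartite graph is Pfaffian can be decided in polynomial time.

**Theorem 5.** A contact network with $r=n-1$ is generically overall reachable if and only if $\mathcal K-\tau$ is non-Pfaffian for every terminal row $\tau\in P$. This condition can be checked in polynomial time.

**Proof:** We use Lemma 5(b).

*Necessity.* Suppose $\mathcal K-\tau$ is Pfaffian. Sign it accordingly, and sign the other edges arbitrarily. For every $Z$ with this signing, the submatrix on $(P\setminus\{\tau\})\times Q$ is nonsingular. The equation $Zv=e_\tau$ then forces $v|_Q=0$, and row $\tau$ reads $0=1$.

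*Sufficiency.* Fix a signing and a vector $y$ supported on the terminal rows. Put $y_0=y|_P$, and let $U$ be the open orthant of matrices $Z_0$ with the given signs. The block $Z_1$ in (3) can be chosen with full row rank and the given signs. It therefore suffices to find $Z_0\in U$ with $y_0\in{\rm Im}\,Z_0$. We may assume that $y_\tau\ne0$ for some terminal row $\tau\in P$.

Let $\Delta_\rho$ be the determinant of $Z_0$ without row $\rho$. It is a nonzero polynomial in the entries of $Z_0$. Put
$$f=\det[Z_0,y_0]=\sum_{\rho\in P}\pm\,y_\rho\Delta_\rho .$$
Different polynomials $\Delta_\rho$ have no monomial in common. Since $\mathcal K-\tau$ is non-Pfaffian, $f$ has terms of both signs on $U$. All monomials of $f$ are squarefree of degree $|Q|$, so any one of them dominates when its variables have a large common magnitude and the others have magnitude one. Hence $f$ takes both signs on $U$.

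Let $W$ be the common zero set of the $\Delta_\rho$. These polynomials have no nonconstant common factor, even over $\mathbb C$. Such a factor would involve an entry of some row $\rho$, and $\Delta_\rho$ involves none. So $W$ has codimension at least two, and $U\setminus W$ is connected and dense in $U$.

It follows that $f$ vanishes at some point of $U\setminus W$. There $Z_0$ has full column rank while $[Z_0,y_0]$ is singular, so $y_0\in{\rm Im}\,Z_0$.

The condition requires at most $n$ applications of the algorithm in Lemma 6. $\square$

**Example 2.** Take three sources and four receivers. Pulse each source, apply the twelve contacts receiver $\leftarrow$ source, and pulse each source again. Then $n=7$ and $r=6$.

The deficient core consists of the rows and variables of the receivers, together with the three variables created by the first pulses. After one terminal row is deleted, the other three receivers and the sources yield a subdivided $K_{3,3}$ as in Lemma 6. The network is therefore generically overall reachable.

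If any one contact is removed, $r$ is still $6$ but the property is lost. Three of the receivers then depend on the sources through a $3\times3$ pattern with a zero entry. This pattern can be signed so that its four determinant terms agree. With those signs, the unit vector of the fourth receiver is unreachable.

### 6.2. The general case is hard

A formula in conjunctive normal form, with no variable repeated within a clause, is *var-satisfiable* if it is satisfiable for every choice of the polarities of its literal occurrences. Szeider proved that recognizing such formulas is $\Pi_2^p$-complete [19].

**Theorem 6.** Deciding whether a contact network is generically overall reachable is $\Pi_2^p$-complete.

**Proof:** *Membership.* The sign vectors in $\{-1,0,1\}^n$ that a snapshot can produce depend only on the current sign vector and on the sign of the weight. By Lemma 3(a), the property therefore says the following: for all signs of the weights and all target sign vectors, there is an admissible sequence of $N$ sign vectors that leads from $0$ to the target. Such a sequence can be checked in polynomial time.

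*Hardness.* Given a formula, create one node for each variable and one for each clause. Pulse all variable nodes, apply a contact $C\leftarrow z$ for each occurrence of a variable $z$ in a clause $C$, and pulse all variable nodes again. Let $Y$ be the set reached at this point. Then append a tail whose reversal is the spreading list of a star on all nodes.

Let the weights be nonzero, and write $a_{Cz}$ for the weight of $C\leftarrow z$. If the first pulses produce values $u_z$, then the clause node $C$ receives
$$\sum_{z\in C}a_{Cz}h_{Cz}u_z.$$
This sum can have the sign $s_C$ if and only if $s_Ca_{Cz}u_z>0$ for some $z\in C$. Different clauses use different durations. Hence $Y$ meets $O_s$ if and only if the formula with polarities ${\rm sgn}(s_Ca_{Cz})$ is satisfiable. In that case $O_s\subseteq Y$, by Lemma 3(a).

If the formula is var-satisfiable, then $Y$ contains every vector without zero entries. By Lemma 3(b), every $x\ne0$ can be taken backwards through the tail to such a vector. So $\Omega=\mathbb R^n$.

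Otherwise, sign the weights $a_{Cz}$ according to an unsatisfiable choice of polarities. Then $Y$ misses the positive open orthant. If the weights of the tail are negative, $\Omega$ misses it too, by Lemma 2. $\square$

## 7. Conclusion

Timing can replace all but a bounded amount of actuation, without any favorable choice of weights. Generic dimension three is the exact threshold at which arbitrarily large networks can be generically overall reachable. For contact networks and for networks with nodal dynamics, paths and rings allow no generic gain, while every other connected graph admits a schedule with bounded $r$. For contact networks, the property can be verified in polynomial time when $r=n-1$ and is $\Pi_2^p$-complete in general. Time reversal gives the corresponding statements for overall controllability.

Three questions remain open here. The first is whether verification for contact networks stays polynomial for each fixed $n-r\ge2$. The second is the best constant in Theorem 4, which lies between $3$ and $12$. The third is the cost of replacing inputs by timing, since our constructions do not bound the input energy or the required precision of the durations.

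## References

[1] Y. Zhang, Y. Xia, L. Wang, On the reachability and controllability of temporal continuous-time linear networks: A generic analysis, arXiv preprint, February 2023.

[2] M. Pósfai, P. Hövel, Structural controllability of temporal networks, New Journal of Physics 16 (2014) 123055.

[3] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang, A.-L. Barabási, The fundamental advantages of temporal networks, Science 358 (2017) 1042–1046.

[4] B. Hou, X. Li, G. Chen, Structural controllability of temporally switching networks, IEEE Transactions on Circuits and Systems I 63 (2016) 1771–1781.

[5] C. T. Lin, Structural controllability, IEEE Transactions on Automatic Control 19 (1974) 201–208.

[6] Z. Sun, S. S. Ge, T. H. Lee, Controllability and reachability criteria for switched linear systems, Automatica 38 (2002) 775–786.

[7] A. Tsopelakos, M.-A. Belabbas, B. Gharesifard, Classification of the structurally controllable zero-patterns for driftless bilinear control systems, IEEE Transactions on Control of Network Systems 6 (2019).

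[8] Yu. L. Sachkov, On invariant orthants of bilinear systems, Journal of Dynamical and Control Systems 4 (1998).

[9] M. J. Tsatsomeros, Sign controllability: Sign patterns that require complete controllability, SIAM Journal on Matrix Analysis and Applications 19 (1998).

[10] Pradeep M, T. Tripathy, Structural sign herdability in temporal networks: A sufficient condition via $\pi_p$-graphs, arXiv:2609.10785, 2026.

[11] R. A. Brualdi, B. L. Shader, Matrices of Sign-Solvable Linear Systems, Cambridge University Press, 1995.

[12] B. Schwarz, Totally positive differential systems, Pacific Journal of Mathematics 32 (1970) 203–229.

[13] T. Ben Avraham, G. Sharon, Y. Zarai, M. Margaliot, Dynamical systems with a cyclic sign variation diminishing property, IEEE Transactions on Automatic Control 65 (2020).

[14] S. N. Karp, Sign variation, the Grassmannian, and total positivity, Journal of Combinatorial Theory, Series A 145 (2017), arXiv:1503.05622.

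[15] J.-M. Coron, Control and Nonlinearity, American Mathematical Society, 2007.

[16] C. H. C. Little, A characterization of convertible (0,1)-matrices, Journal of Combinatorial Theory, Series B 18 (1975) 187–208.

[17] N. Robertson, P. D. Seymour, R. Thomas, Permanents, Pfaffian orientations, and even directed circuits, Annals of Mathematics 150 (1999) 929–975.

[18] W. McCuaig, Pólya's permanent problem, Electronic Journal of Combinatorics 11 (2004) R79.

[19] S. Szeider, Generalizations of matched CNF formulas, Annals of Mathematics and Artificial Intelligence 43 (2005) 223–238.

[20] S. Hosoe, Determination of generic dimensions of controllable subspaces and its application, IEEE Transactions on Automatic Control 25 (1980) 1192–1196.

[21] K. Murota, Matrices and Matroids for Systems Analysis, Springer, 2009.
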